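# Rule Complexity of Cascaded Max–Min Fuzzy Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klawonn and Klement proposed cascades of two-variable rules as a remedy for the failure of max–min classifiers on linear problems. We analyse cascades in which each level passes membership degrees to later levels. Fix a linear problem that depends on $p\ge3$ variables, and allow convex fuzzy sets, $d\le\ln(1/\varepsilon)$ levels and $r$ variables per rule. For small $\varepsilon$, the least number of rules that misclassify a volume of at most $\varepsilon$ has the exact order $d\,\varepsilon^{-1/D}$. Here $D=d-1+1/\lfloor (p-1)/2\rfloor$ if $r\ge p/2$, and $D=d-1$ otherwise; for $D=0$ no number of rules suffices. The lower bound holds whenever the class boundary has a smooth piece that depends on all variables. For monotone problems and $r\ge p-1$, the worst case is $d\,\varepsilon^{-(p-2)/d}$, up to a factor of order $(\ln(1/\varepsilon))^{1/d}$. Even with arbitrary fuzzy sets and any number of levels, linear problems in $p\ge 3$ variables have no exact solution. With Borel fuzzy sets and any number of levels, comparing the mean of $p$ inputs with $1/2$ takes $\Theta(p\log(1/\varepsilon))$ two-variable rules.

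## 1 Introduction

A single level of max–min rules behaves very differently in two and in three variables. Klawonn and Klement [6] proved that two rules reproduce any monotone class boundary in the plane, but that no finite rule base with continuous, piecewise monotone fuzzy sets decides the sign of $x_1+x_2+x_3$. Kuncheva [7] extended the planar result beyond monotone functions. Von Schmidt and Klawonn [10] showed that max–min classifiers decide locally on the basis of two attributes. A recent comparison of the sizes of fuzzy and crisp rule bases is given in [3].

At the end of [6], cascades of max–min rules with two variables each are suggested as a way around the limitation. Hierarchical rule systems are known to save rules and to be universal approximators [8, 11, 13]. Those systems, however, add or average the outputs of their rules, and addition already solves linear problems on one level [6, Theorem 4]. They leave open what cascading itself contributes.

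We show that cascading never solves a linear problem in three or more variables exactly, and we determine how much it helps in solving one approximately. For convex fuzzy sets we find the optimal number of rules, up to a constant factor, as a function of the error, the number of levels and the length of the rules (Corollary 9). Some instances, for a fixed linear problem and an error $\varepsilon\to0$, are:

| Inputs | Variables per rule | 1 level | 2 levels | 3 levels |
|---|---|---|---|---|
| 3 or 4 | at least 2 | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ |
| at least 5 | 2 | impossible | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| 9 or 10 | at least 5 | $\varepsilon^{-4}$ | $\varepsilon^{-4/5}$ | $\varepsilon^{-4/9}$ |

We also treat monotone problems, which generalize the planar problems of [6], and cascades with non-convex fuzzy sets. We know of no earlier lower bounds on the size of cascaded max–min classifiers.

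Several ideas come from other areas. Composing sawtooth functions is familiar from neural networks [12], and examining a sum on successive scales from threshold circuits [4]. Our main lower bound removes one level at a time, as the switching lemma does for Boolean circuits [5]. The geometric statement that makes this possible, Lemma 7, is the main new tool. Lemma 11 adapts the rectangle partition method of Chattopadhyay, Lovett and Vinyals [2] to several real variables. The Ramsey argument of [1] is a related obstruction to deciding sums exactly.

Section 2 defines cascades. Section 3 contains the constructions and Section 4 the lower bounds for convex fuzzy sets. In Section 5 we drop convexity and the bound on the number of levels.

## 2 Formal Framework

Let $p\ge3$ and $X=[0,1]^p$. A *problem* is a partition of $X$ into two measurable classes $P$ and $N$. It is *monotone* if $x\in P$ and $x\le x'$ (in every coordinate) imply $x'\in P$. It is *linear* if $P=\{x\mid c_0+\sum_i c_ix_i>0\}$, where $c_1,\dots,c_p\neq0$ and the separating hyperplane meets the interior of $X$.

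An interior point $x^0$ of $X$ is a *boundary point of rank $q$* if there is a $C^1$ function $f$ near $x^0$ with $f(x^0)=0$, $\{f>0\}\subseteq P$ and $\{f<0\}\subseteq N$, which has exactly $q$ non-zero partial derivatives at $x^0$. Linear problems have boundary points of rank $p$.

A *cascade* with $d$ levels has the inputs $x_1,\dots,x_p$ as its variables of level $0$. Each of the levels $l=1,\dots,d$ has finitely many variables, and at least one. A variable $v$ of level $l$ is defined by its own finite, non-empty set $\mathcal R_v$ of rules

$$R:\quad\text{If } v_1 \text{ is } \mu_R^{(1)} \text{ and }\dots\text{ and } v_m \text{ is } \mu_R^{(m)} \text{ then } v .$$

Here $v_1,\dots,v_m$ are any variables of levels below $l$, and the $\mu_R^{(j)}:[0,1]\to[0,1]$ are fuzzy sets. The rules are evaluated by

$$\mu_R=\min_j\mu_R^{(j)}(v_j),\qquad v=\max_{R\in\mathcal R_v}\mu_R .$$

Level $d$ consists of two variables $v_P$ and $v_N$. The output is $P$ if $v_P>v_N$, $N$ if $v_N>v_P$, and *unknown* otherwise. For $d=1$ this is the classifier of [6].

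The *size* of a cascade is its total number of rules, and its *arity* is the largest number of conditions in a rule. Its *error* is the volume of the set of points that are not assigned to their class.

A bounded function $\mu$ on a compact interval is *unimodal* if $\mu(y)\ge\min\{\mu(x),\mu(z)\}$ for $x\le y\le z$. Equivalently, the interval splits at some point, a *mode*, into a first part where $\mu$ is non-decreasing and a second part where it is non-increasing. Unimodal fuzzy sets are called *convex*. They need not be continuous and, as in [6], need not attain the value 1. A fuzzy set is *trapezoidal* if it is the restriction to $[0,1]$ of a continuous trapezoid or triangle of height at most 1.

For a given problem, $s_{d,r}(\varepsilon)$ denotes the least size of a cascade with convex fuzzy sets, at most $d$ levels, arity at most $r$ and error at most $\varepsilon$. We allow $r=\infty$. Finally, put

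$$k=\Big\lfloor\frac{p-1}2\Big\rfloor,\qquad D=D(p,d,r)=\begin{cases}d-1+1/k&\text{if } r>k,\\ d-1&\text{if } r\le k.\end{cases}$$

Note that $r>k$ is equivalent to $r\ge p/2$.

## 3 Cascaded Max–Min Rules

We begin with one level. Each class is made responsible for half of the variables.

**Lemma 1.** *Let $0<\delta\le1$ and $0\le\tau\le p$. There are functions $G_P,G_N$ on $[0,1]^p$ with*
$$\Big|G_P(y)-G_N(y)-\Big(\sum_iy_i-\tau\Big)\Big|\le p^2\delta ,$$
*each of which is a maximum of at most $(5/\delta)^k$ minima of at most $k+1$ affine functions of one coordinate. These affine functions have slopes of absolute value at least 1, and their absolute values on $[0,1]$ are at most $K=3p^2$.*

*Proof.* For $1\le m\le k+1$ and $y\in[0,1]^m$ let
$$G(y)=\max_g\min_i\,m(y_i-g_i),$$
where $g$ ranges over the vectors in $(\delta\mathbb Z)^m$ with sum 0 and $|g_i|\le2$ for $i<m$. A minimum is at most the mean, so $G(y)\le\sum y_i$.

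Let $\bar y$ be the mean of the $y_i$, and choose $g_i=\delta\lfloor(y_i-\bar y)/\delta\rfloor$ for $i<m$. Then $\bar y\le y_i-g_i<\bar y+\delta$ for $i<m$, and hence $y_m-g_m\ge\bar y-m\delta$. Thus $G(y)\ge\sum y_i-m^2\delta$.

Since $1\le p-k-1\le k+1$, we can take
$$G_P=G(y_1,\dots,y_{k+1}),\qquad G_N=G(1-y_{k+2},\dots,1-y_p)+\tau-(p-k-1).\qquad\square$$

Each further level with $O(B)$ rules refines the resolution by a factor $B$.

**Theorem 2.** *For every linear problem there is a constant $C$ such that*
$$s_{d,r}(\varepsilon)\le C\,d\,\varepsilon^{-1/D}$$
*for all $0<\varepsilon<1$ and all $d,r$ with $D>0$. Trapezoidal fuzzy sets suffice.*

*Proof.* After multiplication by a positive constant, the separating function is $S(x)=\sum_it_i(x_i)$, with non-constant affine functions $t_i$ satisfying $|t_i|\le1/(4p)$. Thus $|S|\le1/4$ and $\operatorname{vol}\{|S|\le w\}=O(w)$. All implied constants depend only on the problem.

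For every $B=2^b$, $b\ge1$, we construct a cascade with $O(dB)$ rules and error $O(B^{-D})$. Since $D\ge1/k$, the error $\varepsilon$ is then reached with $B=O(\varepsilon^{-1/D})$. Put $\delta=B^{-1/k}$.

If $d=1$, then $r>k$. Apply Lemma 1 with $y_i=t_i+1/2$ and $\tau=p/2$, and turn each affine function $\ell$ into the fuzzy set $(\ell+K)/(2K)$. The resulting rules are correct wherever $|S|>p^2\delta$.

Now let $d\ge2$ and $J=(d-1)b$. For $0\le j\le J$, let $y_{j,i}$ be the fractional part of $2^jt_i(x_i)$. The *address* of $x$ at scale $j$ is the vector $a$ with $a_i=\lfloor16p\,y_{j,i}\rfloor$. There are $(16p)^p$ addresses. Write
$$\frac1{16p}\sum_ia_i=\tau(a)+\sigma(a),$$
where $\tau(a)$ is an integer nearest to the left-hand side. If $|2^jS|\le1/4$, the integer $\sum_iy_{j,i}-2^jS$ differs from the left-hand side by less than $1/4+1/16$, so it equals $\tau(a)$. Hence

$$|2^jS|\le\tfrac14\quad\Longrightarrow\quad 2^jS=\sum_iy_{j,i}-\tau(a)\in\big[\sigma(a),\,\sigma(a)+\tfrac1{16}\big).\tag{1}$$

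*Levels below $d$.* A function of one variable with values in $[0,1]$ and $n$ affine pieces is computed by $n$ one-variable rules. Each rule agrees with it on one piece and vanishes elsewhere. For $1\le l\le d-2$, level $l$ computes the $y_{lb,i}$ from the preceding level in this way, with $O(B)$ rules.

Put $\theta=1/(2K)$. For all $j\le J$, all addresses $a$ and all $i$, level $d-1$ computes
$$u_{j,a,i}=\begin{cases}\theta y_{j,i}&\text{if $x$ has address $a$ at scale $j$,}\\1&\text{otherwise.}\end{cases}$$
This is the maximum of $\theta y_{j,i}$ and the indicators of the $p$ events $\lfloor16p\,y_{j,i'}\rfloor\ne a_{i'}$. Each of these is a function of one variable of level $l=\min\{\lfloor j/b\rfloor,d-2\}$ with $O(2^{j-lb})$ affine pieces. Summing over $j$ gives $O(dB)$ rules.

*Level $d$.* Choose heights $1\ge\gamma_0>\dots>\gamma_J>0$. For each $j<J$ and each $a$ with $|\sigma(a)|\ge1/16$, use a rule in the single variable $u_{j,a,1}$. Its fuzzy set equals $\gamma_j$ on $[0,\theta]$ and falls linearly to 0 at 1. Its class is $P$ if $\sigma(a)>0$, and $N$ otherwise.

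If $r>k$, we add rules of scale $J$. For each $a$, take the minima of Lemma 1 with $\tau=\tau(a)$. Replace each affine function $\ell(y_i)$ by a fuzzy set for $u=u_{J,a,i}$ that equals $\gamma_J(\ell(u/\theta)+K)/(2K)$ on $[0,\theta]$ and vanishes at 1. This set can be taken triangular. Indeed, an increasing one may start to fall at $\theta$, and a decreasing one, continued linearly, reaches 0 at some $u\le1$.

*Correctness.* By (1), a rule of scale $j<J$ that fires while $|2^jS|\le1/4$ has the correct class.

Suppose that $|2^JS|>1/4$, and let $j<J$ be maximal with $|2^jS|\le1/4$. Then $|2^jS|>1/8$, so by (1) a correct rule fires with degree $\gamma_j$. Wrong rules can fire only at later scales, with smaller degrees. The error is therefore $O(2^{-J})=O(B^{-(d-1)})$.

Suppose that $r>k$ and $|2^JS|\le1/4$. Either a correct rule of scale below $J$ fires and wins, or the decision is made by the rules of scale $J$ for the address of $x$. By (1) and Lemma 1, these are correct when $|2^JS|>p^2\delta$. The error is then $O(B^{-(d-1)-1/k})$.

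The fuzzy sets below level $d$ are restrictions of rectangles and right triangles. Their arguments take any given value only on a null set. Replacing the vertical sides by sufficiently steep ones therefore changes the computation only on a set of arbitrarily small volume. $\square$

For monotone problems we apply the planar construction of [6, Lemma 1] to many slices at once. The cascade stores the number of the slice in the leading digits of two variables.

**Theorem 3.** *For every monotone problem, $r\ge p-1$, $d\ge1$ and $0<\varepsilon<1$,*
$$s_{d,r}(\varepsilon)\le C\,d\,\varepsilon^{-(p-2)/d},$$
*where $C$ depends only on $p$.*

*Proof.* Let $B=\lceil(p/\varepsilon)^{1/d}\rceil$ and $M=B^d$. Divide the domain of $z=(x_3,\dots,x_p)$ into $M^{p-2}$ equal cubes. For such a cube $Q$ with lowest corner $z_Q$, let $\psi_Q(x_1)$ be the length of $\{x_2\mid(x_1,x_2,z_Q)\in P\}$. This function is non-decreasing. For $z\in Q$ we classify $x$ by the sign of $\psi_Q(x_1)-(1-x_2)$.

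On each slice over $Q$, the misclassified area is at most the difference between the areas of the slices of $P$ at the highest and lowest corners of $Q$. These differences sum to at most 1 along each diagonal of cubes. There are at most $(p-2)M^{p-3}$ diagonals, so the error is at most $(p-2)/M\le\varepsilon$.

We realize this classification for $x\in(0,1)^p$. Put $E=B^{p-2}$, and let $a_l\in\{0,\dots,E-1\}$ encode the $l$-th base-$B$ digits of $x_3,\dots,x_p$. Start with $u_0=x_1$ and $w_0=1-x_2$; the latter substitution is absorbed into the fuzzy sets. Level $l<d$ computes the fractional parts of $B^lx_3,\dots,B^lx_p$, with $B$ rules each, and
$$u_l=\frac{a_l+u_{l-1}}E,\qquad w_l=\frac{a_l+w_{l-1}}E .$$
Each of $u_l,w_l$ needs one rule for every value of $a_l$. This rule has one affine condition and $p-2$ interval conditions on the preceding fractional parts.

We obtain $u_{d-1}=(A+x_1)/E^{d-1}$ and $w_{d-1}=(A+1-x_2)/E^{d-1}$, where the integer $A$ encodes $a_1,\dots,a_{d-1}$. The pair $(A,a_d)$ determines $Q$. For each value $a$ of $a_d$, level $d$ has two rules, both with the interval conditions for $a_d=a$. The remaining condition of the rule for $N$ has degree $w_{d-1}$. The rule for $P$ applies to $u_{d-1}$ the non-decreasing fuzzy set
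$$\frac{A+\xi}{E^{d-1}}\longmapsto\frac{A+\psi_{Q(A,a)}(\xi)}{E^{d-1}}\qquad(0\le\xi<1),$$
extended by $1\mapsto1$. This gives the required comparison with at most $pdB^{p-2}$ rules. $\square$

## 4 Lower Bounds

We first normalize the problem near a boundary point $x^0$ of rank $q\ge3$. Suppose the first $q$ partial derivatives are non-zero. Substitute $x_i=x_i^0+\rho(\xi_i-\frac12)/\partial_if(x^0)$ for $i\le q$, and multiply $f$ by $(1+\frac1{4q})/\rho$. If $\rho$ is small and the other inputs are fixed close enough to those of $x^0$, the new function on $[0,1]^q$ satisfies

$$1\le\partial_if\le1+\frac1{2q}\quad(1\le i\le q),\qquad\big|f(\tfrac12,\dots,\tfrac12)\big|\le1.\tag{2}$$

By Fubini's theorem, a cascade with error at most $\varepsilon$ has error at most $\varepsilon/\kappa$ for the sign of one of these functions. The constant $\kappa\in(0,1]$ depends only on the problem. The substitution preserves levels, size, arity and convexity.

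In Lemmas 4–7 we assume (2) and write $p$ for $q$. Constants $c,C>0$ in these lemmas depend only on this dimension.

A closed axis-parallel cube $Q\subseteq[0,1]^p$ with side $L$ is *balanced* if $|f|\le L$ at its centre. The unit cube is balanced. We divide $Q$ into $n^p$ equal closed *cells*, indexed by $a\in\{1,\dots,n\}^p$, where always $n\ge24p$.

**Lemma 4.** *Let $Q$ be balanced with side $L$.*

*(i) There is a zero $x^*$ of $f$ in $Q$ at distance at least $L/6$ from the boundary of $Q$. On every line in direction $x_p$ with $|x_i-x_i^*|\le L/(24p)$ for $i<p$, we have $|f|\le L/24$ at $x_p=x_p^*$, and $f$ takes all values in $[-L/8,L/8]$ within $Q$.*

*(ii) At least $(n/(24p))^{p-1}$ cells are balanced.*

*(iii) If $a\le a'$ are indices of balanced cells, then $\sum_i(a_i'-a_i)\le2$. In particular, an axis-parallel column contains at most three balanced cells.*

*Proof.* Moving from the centre by $\pm(L/p,\dots,L/p)$ changes $f$ by at least $L$ in the corresponding direction. As $L/p\le L/3$, this gives $x^*$. The rest of (i) follows from (2).

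The axes of at least $(n/(24p))^{p-1}$ columns are lines as in (i). Each such axis contains a zero of $f$, and a cell containing this zero is balanced. This proves (ii).

In (iii), the values of $f$ at the two centres differ by at least $(L/n)\sum(a_i'-a_i)$ and by at most $2L/n$. $\square$

A *flat rule* on $Q$ is a function $\mu_R(x)=\min_i\mu_{R,i}(x_i)$ with unimodal $\mu_{R,i}$. A set $I$ of coordinates is *active* for $R$ in a cube $Q'=\prod Q_i'$ if there is a number $t$ such that every $\mu_{R,i}$, $i\in I$, takes on $Q_i'$ both a value $\ge t$ and a value $<t$.

**Lemma 5.** *For a flat rule on a balanced cube, a given set of $m\le p-1$ coordinates is active in at most $Cn^{p-m}$ balanced cells.*

*Proof.* The cut $\{\mu_{R,i}\ge t\}$ is an interval. If $t$ witnesses that $I$ is active in $Q'$, then each $Q_i'$, $i\in I$, contains a point of this cut and a point to its left or to its right. Fix one of the $2^m$ choices of sides.

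Let $t\le t'$ be witnesses for cells $Q'$ and $Q''$ with these sides. If the side for $i$ is left, then $Q_i'$ contains a point to the left of the $t$-cut, while $Q_i''$ meets that cut. So $Q_i''$ does not precede $Q_i'$. For the right side the order is reversed.

After reflecting some coordinates, the index vectors $(a_i)_{i\in I}$ therefore form a chain, which has at most $mn$ elements. By Lemma 4(iii), each of them belongs to at most $3n^{p-m-1}$ balanced cells. $\square$

Large active sets are thus rare. The next lemma shows that an accurate classifier needs them all along the boundary.

**Lemma 6.** *Let $v_P$ and $v_N$ be maxima of flat rules on a balanced cube $Q$. If no rule has an active set of $k+1$ coordinates in $Q$, then a volume of at least $(48p)^{-p}\operatorname{vol}Q$ is not classified correctly.*

*Proof.* Let $h=L/(24p)$. Let $Z$ consist of the $z\in Q$ with $|z_i-x_i^*|\le h$ for $i<p$ and
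$$-(k+1)h<f(z)<-(k+\tfrac12)h .$$
By Lemma 4(i) and (2), $\operatorname{vol}Z\ge(2h)^{p-1}h/4\ge h^p$. Every $z\in Z$ satisfies $|z_p-x_p^*|\le L/12$, so $z+[0,h]^p\subseteq Q$. By (2), a vertex $z+h\omega$, $\omega\in\{0,1\}^p$, belongs to $P$ if $\sum\omega_i\ge k+1$, and to $N$ otherwise.

Let $t$ be the largest degree of any rule at any of these vertices, and let $R$ attain it. The vertices with $\mu_R\ge t$ form a face. The coordinates that are fixed on this face form an active set, so there are at most $k$ of them. Since $p-k\ge k+1$, the face contains vertices of both classes. None of its vertices is assigned to the class opposite to that of $R$, so one of them is not classified correctly.

Hence $2^p$ translates of the error set in $Q$ cover $Z$, and this set has volume at least $(h/2)^p$. $\square$

We now come to the step that removes a level. Call a function *simple* on a cube if it is a monotone, possibly constant, function of one coordinate there. Comparing all pairs of rules would give the next lemma with $s^2$ in place of $s$. The sharp exponents depend on the linear bound.

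**Lemma 7.** *A maximum $F$ of $s$ flat rules on a balanced cube is simple on all but $Csn^{p-2}$ of the balanced cells.*

*Proof.* A function that is not simple on a cell remains so under sufficiently small uniform perturbations. We may therefore subtract from each $\mu_{R,i}$ a small multiple of the distance to its mode, and add a small constant. Thus we assume that each $\mu_{R,i}$ is strictly monotone on either side of its mode, and that no two of these functions share a value at endpoints of the grid intervals.

*Reduction to two patterns.* Discard the balanced cells $Q'$ for which some $Q_i'$ contains the mode of some $\mu_{R,i}$. Discard also those in which some rule has an active pair. By Lemmas 4(iii) and 5, these are at most $Csn^{p-2}$ cells.

On a remaining cell $Q'$, the intervals $(\min_{Q_i'}\mu_{R,i},\max_{Q_i'}\mu_{R,i}]$, $1\le i\le p$, are non-empty and disjoint for each $R$. If the lowest one has index $i$, then $\mu_R(x)=\mu_{R,i}(x_i)$ throughout $Q'$, and we say that $R$ belongs to $i$.

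Let $F_i$ be the maximum of the rules belonging to $i$, whenever there are any. Then $F(x)=\max_iF_i(x_i)$ on $Q'$. As a maximum of monotone functions, $F_i$ is never larger at a point than at both of two points enclosing it. It therefore attains its maximum $M_i$ at an endpoint of $Q'_i$, and the $M_i$ are distinct. Let $M_i$ be the largest and $M_j$, if it exists, the second largest. If $F$ is not simple on $Q'$, one of two cases occurs.

(a) There is no $j$, or $F_i\ge M_j$ on $Q_i'$. Then $F=F_i$ on $Q'$, and $F_i$ is not monotone. Set all coordinates other than $i$ to their lower endpoints. This edge of $Q'$ contains three points such that $F$ is smaller at the middle one than at both others. We call them a *valley*.

(b) $F_i(\xi)<M_j$ for some $\xi\in Q_i'$. Set $x_j$ to an endpoint where $F_j=M_j$, and set the coordinates other than $i,j$ to their lower endpoints. Taking first $x_i=\xi$, and then an endpoint where $F_i=M_i$, we obtain points $x,x'$ and a rule $R$ with
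$$F(x)=\mu_R(x)=\mu_{R,j}(x_j)<F(x').\tag{3}$$
We call these points a *step*.

*Arranging the patterns in sequences.* For each such cell choose a coordinate $m\ne i$, with $m\ne j$ in case (b). This is possible because $p\ge3$. Put two cells into the same group if they agree in

- the case and the coordinates $i$ and $m$;
- in case (b), the coordinate $j$, the choice of lower or upper endpoint for $x_j$, and the sign of $x_i'-x_i$;
- all indices $a_l$ with $l\notin\{i,m\}$, and the residue of $a_i+a_m$ modulo 3.

There are at most $Cn^{p-2}$ groups. We show that each contains at most $2s$ cells.

By Lemma 4(iii), the index vectors in a group are pairwise incomparable. We can thus order its cells so that $a_i$ strictly increases and $a_m$ strictly decreases. List the points of their valleys or steps in this order, and within a cell by increasing $x_i$. Along this sequence every coordinate is monotone, so every $\mu_R$ is unimodal.

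A *hump* consists of three positions in the sequence such that $F$ is larger at the middle one than at the other two. There are at most $s$ humps whose ranges of positions overlap at most in endpoints. Otherwise one rule would attain $F$ at the middle positions of two of them. By unimodality, $F$ would be at least the smaller of these two values everywhere in between. This is false at one of the outer positions of the hump with the smaller value.

In case (a), there is a hump extending from the middle point of each valley to the middle point of the next. Hence the group has at most $s+1$ cells.

In case (b), reverse the sequence if necessary, so that it reads $x^1,x'^1,x^2,x'^2,\dots$. Let $R_e$ be the rule in (3) for the $e$-th step, and put $t_e=F(x^e)$. Since $x_j$ is constant in the group, $R_e$ determines $t_e$.

If $t_{e+1}\le t_e$, then $x^e,x'^e,x^{e+1}$ is a hump. This happens for at most $s$ indices $e$. If $t_{e+1}>t_e$, then $R_{e+1}$ differs from $R_1,\dots,R_e$. For if $R_{e+1}=R_g$ with $g\le e$, this rule has degree $t_{e+1}$ at both $x^g$ and $x^{e+1}$, and unimodality gives $F(x^e)\ge t_{e+1}$. So this happens for at most $s-1$ indices, and the group has at most $2s$ cells. $\square$

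**Theorem 8.** *Let a problem have a boundary point of rank $q\ge3$. There are $c,\varepsilon_0>0$, depending only on the problem, such that for all $0<\varepsilon\le\varepsilon_0$, all $r$ and all $d\le\ln(1/\varepsilon)$, with $D=D(q,d,r)$,*
$$s_{d,r}(\varepsilon)\ge c\,d\,\varepsilon^{-1/D}\quad\text{if }D>0,\qquad s_{d,r}(\varepsilon)=\infty\quad\text{if }D=0 .$$

*Proof.* Normalize as in (2) and write $p$ for $q$. Consider first a cascade with exactly $d$ levels, with $s_l\ge1$ rules on level $l$ and size $s=\sum s_l$.

Call a balanced cube *$l$-simple* if all variables of levels up to $l$ are simple on it. The unit cube is $0$-simple. A convex fuzzy set composed with a monotone function is unimodal, and a minimum of unimodal functions is unimodal. So on an $(l-1)$-simple cube $Q$, every rule of level $l$ is a flat rule in which at most $r$ of the $\mu_{R,i}$ are non-constant.

Divide $Q$ with $n=C_1s_l$, where $C_1$ is a large integer depending only on $p$. Apply Lemma 7 to each variable of level $l$. By Lemma 4(ii), at least
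$$(n/(24p))^{p-1}-Cs_ln^{p-2}\ge\tfrac12(n/(24p))^{p-1}$$
cells are $l$-simple. They fill a fraction at least $c_1/s_l$ of $Q$, with $c_1>0$ depending only on $p$. By induction there are non-overlapping $(d-1)$-simple cubes of total volume at least $c_1^{d-1}/(s_1\cdots s_{d-1})$.

If $r\le k$, Lemma 6 applies to each of these cubes. If $r>k$, divide each of them once more, with $n=\lceil C_1s_d^{1/k}\rceil$. By Lemma 5, at most $Cs_dn^{p-k-1}$ balanced cells have an active set of $k+1$ coordinates for some rule of level $d$. For large $C_1$ this is at most half of the number in Lemma 4(ii). The other balanced cells fill a fraction of order at least $s_d^{-1/k}$, and Lemma 6 applies to them.

With $\lambda=D-(d-1)\in\{0,1/k\}$, both cases give

$$\varepsilon\ \ge\ \frac{\kappa\,c_2^{\,d}}{s_1\cdots s_{d-1}\,s_d^{\lambda}},\tag{4}$$

where $c_2\in(0,1]$ depends only on $p$. For $D=0$ this is impossible once $\varepsilon<\kappa c_2$. For $D>0$, the weighted arithmetic–geometric mean inequality bounds the denominator by $(s/D)^D$. Since $D\ge1/k$ and $D\ge d/(2k)$, we get
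$$s\ge\kappa^kc_2^{2k}\,D\,\varepsilon^{-1/D}.$$

The function $t\mapsto t\varepsilon^{-1/t}$ decreases on $(0,\ln(1/\varepsilon)]$, so cascades with fewer than $d$ levels satisfy the same bound. Using $D\ge d/(2k)$ once more completes the proof. $\square$

Together with Theorems 2 and 3, this gives our main result.

**Corollary 9.** *The following estimates hold for sufficiently small $\varepsilon$ and all $d\le\ln(1/\varepsilon)$, with constants that depend only on the problem.*

*(i) For every linear problem and every $r$ with $D>0$,*
$$s_{d,r}(\varepsilon)=\Theta\big(d\,\varepsilon^{-1/D}\big).$$

*(ii) For $p=3$, every monotone problem with a boundary point of rank 3, and every $r\ge2$,*
$$s_{d,r}(\varepsilon)=\Theta\big(d\,\varepsilon^{-1/d}\big).$$

For $p\ge4$, monotone problems can be harder than linear ones. A counting argument shows that the exponent in Theorem 3 is optimal.

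**Theorem 10.** *There are $c,\varepsilon_0>0$, depending only on $p$, such that for every $0<\varepsilon\le\varepsilon_0$ and $d\le\ln(1/\varepsilon)$ some monotone problem satisfies*
$$s_{d,\infty}(\varepsilon)\ge c\,d\,Y,\qquad Y=\Big(\frac{\varepsilon^{-(p-2)}}{\ln(1/\varepsilon)}\Big)^{1/d}.$$

*Proof.* Partition $X$ into a grid of $n^p$ equal cubes, $n=\lfloor1/(8p\varepsilon)\rfloor$. Some set $A$ of at least $n^{p-1}/p$ cubes has a common index sum. Each subset of $A$, together with all cubes of larger index sum, is the class $P$ of a monotone problem. Let $s$ be the largest value of $s_{d,\infty}(\varepsilon)$ for these $2^{|A|}$ problems.

Take a cascade with error at most $\varepsilon$. Averaging over translations gives a grid with one point in each cube on which it makes at most $\varepsilon n^p\le|A|/8$ mistakes. Its outputs on this grid label the index set $\{1,\dots,n\}^p$. One labelling can serve at most $\sum_{j\le|A|/8}\binom{|A|}{j}\le2^{3|A|/5}$ problems. So cascades of size at most $s$ produce at least $2^{2|A|/5}$ labellings.

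We bound this number from above. We may assume that each rule has exactly one condition for every earlier variable. There are at most $3^s$ ways to divide at most $s$ rules into variables and levels. Write each convex fuzzy set as $\min\{\mu^+,\mu^-\}$, with $\mu^+$ non-decreasing and $\mu^-$ non-increasing.

Attach to each input the monotone sequence of its $n$ grid values. Attach to any other variable $v$ all sequences $\mu^\pm\circ\varphi$, where $\mu$ occurs in a rule for $v$ and $\varphi$ is attached to the argument of $\mu$. These sequences are monotone, and their total number is at most
$$p\prod_l(1+2s_l)\le T:=p(1+2s/d)^d .$$

By induction on the levels, the order of all their entries, including ties, determines an entry that each variable equals at each grid point. It therefore determines the labelling. This order is specified by the directions of the sequences, the way they are merged, and the ties between consecutive entries. There are at most $(4T)^{Tn}$ possibilities.

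As $s\le T$, we obtain $(12T)^{Tn}\ge2^{2|A|/5}$. Thus $T$ is at least of order $n^{p-2}/\ln n$, and $1+2s/d\ge c'Y$ with $c'>0$ depending only on $p$. If $c'Y\ge2$, the claim follows. Otherwise $Y$ is bounded, and it follows from Theorem 8 for the monotone problem $\sum x_i>p/2$. $\square$

## 5 Other Fuzzy Sets

Non-convex fuzzy sets can oscillate arbitrarily fast, so the method of Section 4 does not apply to them. We replace cubes by *product sets* $B=B_1\times\dots\times B_q$ with Borel factors. The following lemma is a version, for several real variables, of the partition method of [2].

**Lemma 11.** *Consider a cascade on $[0,1]^q$ with Borel fuzzy sets, size $s$ and arity $r$, and put $n=s\min\{r,q\}$. Up to a null set, $[0,1]^q$ has a countable partition into product sets $B$ on which the output is constant, with*
$$\sum_B(\operatorname{vol}B)^{3/5}\le8^n .$$

*Proof.* We first show that a product set $B$ of positive volume can be partitioned so that a comparison $g(x_i)>g'(x_j)$ of Borel functions has a constant outcome on each part, and the sum of $\operatorname{vol}^{3/5}$ grows by a factor of at most 8. For $i=j$, two parts suffice.

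For $i\ne j$, give $B_i$ and $B_j$ their normalized Lebesgue measures. Order their disjoint union by the values of $g$ and $g'$. Break ties by putting $B_i$ first, and then by position. The comparison holds exactly when $x_i$ comes after $x_j$. The measure has no atoms, so we can repeatedly bisect the union into order intervals of equal mass.

At stage $e=0,1,\dots$ we bisect $2^e$ intervals. Let the two halves of one of them have masses $\alpha,\alpha'$ in $B_i$ and $\beta,\beta'$ in $B_j$, so that $\alpha+\beta=\alpha'+\beta'=2^{-e}$. The pairs $(x_i,x_j)$ separated by this bisection form two product sets with constant outcome, of measures $\alpha\beta'$ and $\alpha'\beta$. Since $\sqrt{\alpha\beta'}+\sqrt{\alpha'\beta}\le2^{-e}$, their $3/5$-th powers sum to at most $2^{-6e/5}$.

Almost every pair is eventually separated, because the pairs left before stage $e$ have measure at most $2^{-e}$. The total factor is at most $\sum_e2^{-e/5}<8$.

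Now evaluate the cascade, refining the partition at every comparison. On each current part, every value computed so far is a function of one coordinate. Conditions that depend on the same coordinate can be combined without refinement, so a rule needs at most $\min\{r,q\}-1$ comparisons. The maxima need at most $s-2$ comparisons in total, and the final decision needs two. Altogether there are at most $n$. $\square$

The second ingredient says that a product set cannot have much mass just on one side of the boundary unless it also has mass on the other side.

**Lemma 12.** *Let $Y_1,\dots,Y_m$ be independent random variables in compact intervals, with densities bounded by $K_1,\dots,K_m$. Let $f$ be $C^1$ on the product of the intervals, with all $\partial_if\ge1$. Then for $w>0$,*
$$\Pr(f(Y)<w)\le m\Pr(f(Y)<0)+\prod_i(K_iw).$$

*Proof.* Write $Y_i=\psi_i(U_i)$, where $U$ is uniform on $(0,1)^m$ and $\psi_i$ is the quantile function. Decreasing $u_i$ by $K_iw$ decreases $\psi_i(u_i)$, and hence $f(\psi(u))$, by at least $w$. So $\{f\circ\psi<w\}$ is covered by $\prod_i[0,K_iw]$ and $m$ translates of $\{f\circ\psi<0\}$. $\square$

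**Theorem 13.** *Let a problem have a boundary point $x^0$ of rank $q\ge3$, with defining function $f$. The following hold without restriction on the number of levels.*

*(i) There is a constant $C$ such that every cascade with Borel fuzzy sets, size $s$, arity $r$ and error at most $\varepsilon\in(0,1)$ satisfies*
$$s\min\{r,q\}\ge\frac{2q-5}{15}\log_2\frac1\varepsilon-C .$$

*(ii) No cascade, whatever its fuzzy sets, correctly classifies all points with $f\ne0$ in a neighbourhood of $x^0$.*

*(iii) If the class boundary meets $O(M^{p-1})$ cubes of the grid of mesh $1/M$, then $O(\log(1/\varepsilon))$ rules of arity at most 2 with convex fuzzy sets achieve error $\varepsilon$ as $\varepsilon\to0$.*

*Proof.* (i) Normalize as in (2). The factor $\kappa$ only affects $C$. Take the partition of Lemma 11. On a part $B$ whose output is not $P$, all points with $f>0$ are errors. On a part with output $P$, Lemma 12 for the uniform distribution on $B$ gives
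$$\operatorname{vol}(B\cap\{f<w\})\le q\operatorname{vol}(B\cap\{f<0\})+\min\{\operatorname{vol}B,\,w^q\}.$$
The last term is at most $(\operatorname{vol}B)^{3/5}w^{2q/5}$. Summing over the parts yields
$$\operatorname{vol}\{0<f<w\}\le q\varepsilon+8^nw^{2q/5}.$$
By Lemma 4(i), the left-hand side is at least $cw$ for $w\le1/8$. For small $\varepsilon$, take $w=2q\varepsilon/c$. Then $q\varepsilon\le8^n(2q\varepsilon/c)^{2q/5}$, and we take logarithms. Larger $\varepsilon$ are covered by increasing $C$.

(ii) Restrict such a cascade to a normalized cube, and round its inputs to multiples of $1/M$. All computed variables then take finitely many values. The result is therefore a cascade of the same size with Borel fuzzy sets, and its error is $O(1/M)$. For large $M$ this contradicts (i).

(iii) Extract $b=\log_2(1/\varepsilon)+O(1)$ binary digits of every input. A digit costs one rule, and the next fractional part costs two. Starting with $u=1/2$, absorb the $pb$ digits $\beta$ one at a time by $u\mapsto(\beta+u)/2$. Each step takes two rules of arity at most 2.

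The possible final values of $u$ are the numbers $(A+\frac12)2^{-pb}$, where the integer $A$ identifies the grid cube containing $x$. Put $v_N=u$ and $v_P=\mu(u)$. Here $\mu(u)=u\pm2^{-pb}/4$ at these values, with the plus sign if the cube lies in $P$. The function $\mu$ is increasing and extends to a convex fuzzy set. Errors occur only in cubes that meet the class boundary. $\square$

Part (ii) extends Theorem 3 of [6] to all cascades and removes its regularity assumption. For the comparison of the mean with $1/2$ we can also determine the dependence on $p$. We use the following consequence of theorems of Rogozin and Ball [9, Theorem 1.2]:

> A sum of $m$ independent random variables with densities bounded by $K$ has a density bounded by $\sqrt2\,K/\sqrt m$.

**Theorem 14.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $p\ge3$, $0<\varepsilon\le\varepsilon_0$ and $P=\{x\mid\sum x_i>p/2\}$. Among cascades of arity at most 2 with Borel fuzzy sets and any number of levels, the least size that achieves error $\varepsilon$ lies between $c\,p\log(1/\varepsilon)$ and $C\,p\log(1/\varepsilon)$. The upper bound is attained with trapezoidal fuzzy sets.*

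*Proof.* Let $f=\sum x_i-p/2$. For $p<40$ the lower bound follows from Theorem 13(i), so let $p\ge40$. Under the uniform distribution, $f$ has variance $p/12$ and a symmetric unimodal density. Chebyshev's inequality therefore gives
$$\operatorname{vol}\{0<f<w\sqrt p\}\ge w\operatorname{vol}\{0<f<\sqrt p\}\ge w/3\qquad(0<w<1).$$

In the partition of Lemma 11, the parts with $\operatorname{vol}B<w^{p/8}$ have total volume at most $8^{2s}w^{p/20}$. In every other part, at least half of the factors have measure at least $w^{1/4}$. Split the coordinates into two groups, each containing at least $p/5$ such factors.

For $x$ uniform on $B$, the two group sums are independent, with densities bounded by $\sqrt{10/p}\,w^{-1/4}$. Lemma 12 gives
$$\Pr(f<w\sqrt p)\le2\Pr(f<0)+10w^{3/2}.$$
Summing over the parts as in Theorem 13, we get
$$w/3\le2\varepsilon+10w^{3/2}+8^{2s}w^{p/20}.$$
Take $w=12\varepsilon$. For small $\varepsilon_0$ we have $10w^{3/2}\le\varepsilon$, and so $8^{2s}\ge w^{1-p/20}/12\ge w^{-p/40}/12$. This is the lower bound.

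For the upper bound, extract $b=\lceil2\log_2(1/\varepsilon)\rceil$ binary digits of each input with $O(pb)$ rules. Let $\tilde x_i$ be the midpoint of the corresponding dyadic interval. A binary tree of adders decides whether $f(\tilde x)>0$ with
$$O\Big(\sum_{l\ge1}2^{-l}p\,(b+l)\Big)=O(pb)$$
Boolean gates. Each AND, OR or NOT gate takes at most two rules of arity at most 2.

A mistake requires $|f(x)|\le|f(x)-f(\tilde x)|$. The density of $f$ is at most $\sqrt{2/p}$, so $|f|\le\varepsilon\sqrt p/8$ has probability less than $\varepsilon/2$. The difference $f(x)-f(\tilde x)$ has mean 0 and variance at most $p\varepsilon^4/12$. Its absolute value therefore exceeds $\varepsilon\sqrt p/8$ with probability at most $6\varepsilon^2$. For small $\varepsilon_0$ the error is below $\varepsilon$, and the jumps can be replaced by steep sides as in Theorem 2. $\square$

## 6 Conclusions

The cascades proposed in [6] do not remove the obstruction found there: a smooth piece of boundary that depends on three variables is never reproduced exactly. They do make approximation much cheaper. On a linear problem, one level with convex fuzzy sets needs on the order of $\varepsilon^{-\lfloor(p-1)/2\rfloor}$ rules. Two levels of two-variable rules need at most on the order of $\varepsilon^{-1}$, and deep cascades need on the order of $\log(1/\varepsilon)$. Each added level increases $D$ by exactly one. Restricting the rules to two variables leaves $D$ unchanged for $p\le4$, and is otherwise compensated by one extra level.

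Our lower bounds concern cascades that use only maximum, minimum and fuzzy sets. They do not cover an averaging defuzzification between the levels. It remains open whether the logarithm in Theorem 10 can be removed, and what the exact rate is for curved smooth boundaries when $p\ge4$ and the number of levels is fixed.

## References

1. Chandra, A.K., Furst, M.L., Lipton, R.J.: Multi-party protocols. Proc. 15th ACM Symposium on Theory of Computing (1983), 94–99
2. Chattopadhyay, A., Lovett, S., Vinyals, M.: Equality alone does not simulate randomness. Proc. 34th Computational Complexity Conference (2019), 14:1–14:11
3. Fernandez-Peralta, R., Fumanal-Idocin, J., Andreu-Perez, J.: Crisp complexity of fuzzy classifiers. arXiv:2504.15791 (2025)
4. Goldmann, M., Håstad, J., Razborov, A.: Majority gates vs. general weighted threshold gates. Computational Complexity **2** (1992), 277–300
5. Håstad, J.: Almost optimal lower bounds for small depth circuits. Proc. 18th ACM Symposium on Theory of Computing (1986), 6–20
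6. Klawonn, F., Klement, E.P.: Mathematical analysis of fuzzy classifiers. In: Advances in Intelligent Data Analysis (IDA'97), Springer, Berlin (1997), 359–370
7. Kuncheva, L.I.: How good are fuzzy if-then classifiers? IEEE Transactions on Systems, Man, and Cybernetics, Part B **30** (2000), 501–509
8. Raju, G.V.S., Zhou, J., Kisner, R.A.: Hierarchical fuzzy control. International Journal of Control **54** (1991), 1201–1216
9. Rudelson, M., Vershynin, R.: Small ball probabilities for linear images of high-dimensional distributions. International Mathematics Research Notices (2015), 9594–9617
10. von Schmidt, B., Klawonn, F.: Fuzzy max-min classifiers decide locally on the basis of two attributes. Mathware and Soft Computing **6** (1999), 91–108
11. Shiraishi, H., Ishibuchi, H., Nakata, M.: Kolmogorov-Arnold classifier systems as universal approximators. arXiv:2609.37958 (2026)
12. Telgarsky, M.: Benefits of depth in neural networks. Proc. 29th Conference on Learning Theory (2016), 1517–1539
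13. Wang, L.X.: Universal approximation by hierarchical fuzzy systems. Fuzzy Sets and Systems **93** (1998), 223–230
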